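# The Exact Threshold for Exponential Convergence in Supervised Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) learns low-rank factors that both reconstruct a data matrix and predict its labels. Lee, Lyu, and Yao proved exponential convergence to a global minimizer when the lifted objective has condition number below 3 and has a stationary point of rank at most $r$. Without constraints, the second hypothesis fails for arbitrarily small generic noise. We replace both hypotheses by one condition, $K<K^*$. Here $K$ is the condition number of the classification loss, and the threshold $K^*$ is determined by the data and the unconstrained classifier. Below the threshold, a method using one truncated SVD per iteration converges exponentially fast, from any initialization, to the exact rank-constrained global minimizer. Above it, for generic data, every first-order algorithm needs $\Omega(\varepsilon^{-1/4})$ queries on some loss with the same minimizer and condition number. We give an explicit lower bound on $K^*$ in terms of singular values, which is exact for general rank-constrained smooth strongly convex minimization. We also prove that rank-one logistic SMF is NP-hard at condition numbers arbitrarily close to 1.

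## 1 Introduction

A low-dimensional representation chosen only to reconstruct the data may discard the directions that predict the labels. Supervised matrix factorization [1, 19] addresses this by fitting the factorization and the classifier together. The resulting problem is nonconvex.

Lee, Lyu, and Yao [1] lifted it to the minimization of a strongly convex function under a rank constraint, and analyzed low-rank projected gradient descent (LPGD). Their main result [1, Thm. 3.5] gives exponential convergence to the global minimizer under two hypotheses. The condition number must be less than 3. The model must also be *correctly specified*, meaning that the minimizer without the rank constraint already has rank at most $r$.

The second hypothesis is the more restrictive. If the reconstruction is unconstrained, that minimizer contains the data matrix as a block, so the data must have rank at most $r$ exactly. For noisy data, [1, Thm. D.1(ii)] gives convergence only up to an additive error. This paper determines when the exact optimum can be reached exponentially fast even though the rank constraint is active.

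**Contributions.** Let $K$ be the condition number of the classification loss. Let $\theta^*$ be the rescaled unconstrained minimizer, which may have any rank, and let $s_1\ge s_2\ge\cdots$ be its singular values.

- We define a threshold $K^*=K^*(\theta^*)\in[1,\infty]$. For $K<K^*$, the rank-$r$ global minimizer is unique and is reached exponentially fast from any initialization (Theorem 3.3).
- For generic $\theta^*$ and every $K>K^*$, no first-order algorithm has such a guarantee (Theorem 3.4).
- We give explicit conditions for $K<K^*$ (Theorem 3.5). For binary classification, $K<s_r/s_{r+1}$ suffices, and this bound is attained. For a general strongly convex function of a matrix, the exact condition is
$$s_r>\frac{K+1}{2}\,s_{r+1}+\frac{K-1}{2}\sqrt{\Big(1+\frac1K\Big)\sum_{i>r}s_i^2}.$$
- Both logistic SMF models of [1] are NP-hard at rank one and condition number $1+o(1)$ (Theorem 3.6). So correct specification cannot simply be deleted from [1, Thm. 3.5].

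### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The set of best approximations of $Y$ of rank at most $r$ is $\Pi_r(Y)$. Its elements are the truncated SVDs of $Y$. On a pair $[Y,\gamma]$, $\Pi_r$ acts on $Y$ and leaves $\gamma$ unchanged. The *relative gap* of $Y$ is
$$\delta(Y):=1-\sigma_{r+1}(Y)/\sigma_r(Y)\quad\text{if }\operatorname{rank}Y>r,\qquad \delta(Y):=1\quad\text{otherwise.}$$

### 1.2 Model setup

We observe labels $y_i\in\{0,\dots,\kappa\}$, features $X_{\rm data}=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, and auxiliary features $X_{\rm aux}=[x_1',\dots,x_n']\in\mathbb R^{q\times n}$. SMF fits $X_{\rm data}\approx WH$ with inner dimension $r$, together with regression coefficients $(\beta,\gamma)$. Both lifted models of [1] have the form
$$\min_{\operatorname{rank}[A,B]\le r}\ F(A,B,\gamma):=g(A,\gamma)+\xi\|X-B\|^2,\qquad A\in\mathbb R^{d\times\kappa},\quad B,X\in\mathbb R^{d\times m},\tag{1}$$
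where $\xi>0$ and
$$g(A,\gamma)=\sum_{i=1}^n\ell(y_i,a_i)+\lambda(\|A\|^2+\|\gamma\|^2).\tag{2}$$
The two models differ as follows.

- **SMF-W** (filter-based): $X=X_{\rm data}$, $[A,B]=W[\beta,H]$, and $a_i=A^Tx_i+\gamma^Tx_i'$.
- **SMF-H** (feature-based, transposed): $X=X_{\rm data}^T$, $[A,B]=H^T[\beta,W^T]$, and $a_i=A[i,:]^T+\gamma^Tx_i'$.

We study (1) for an arbitrary smooth strongly convex $g$, with $1\le r<\min(d,\kappa+m)$. The case $m=0$ is general rank-constrained strongly convex minimization.

### 1.3 Related works

The sequel [2] to [1] studies block coordinate descent and the local landscape of SMF. For general objectives whose unconstrained minimizer has rank $r_*\le r$, T. Zhang [3] proves global exponential convergence of LPGD at condition numbers below $1+2\sqrt{r/r_*}$. This matches the sharp landscape threshold of McRae and R. Zhang [4].

Less is known when the rank constraint is active. Ha, Liu, and Barber [5] show that the global minimizer $\hat\theta$ of $f$ is the only fixed point of LPGD, for suitable stepsizes, if the curvature constants satisfy $L<2\mu$ and $\|\nabla f(\hat\theta)\|_2<(2\mu-L)\sigma_r(\hat\theta)$. Carlsson, Gerosa, and Olsson [7] give sufficient noise bounds for uniqueness in least-squares problems. Axiotis and Sviridenko [6] allow any condition number but return a matrix of larger rank. These results need curvature bounds only in low-rank directions. We use bounds in all directions, which is what the Hessian computations for SMF provide.

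Closest to our method are the convex-envelope relaxations of Grussler, Rantzer, and Giselsson [8] and of Andersson, Carlsson, and Olsson [9]. In particular, [8, Prop. 3] shows that the relaxation is exact if the dual solution has a singular value gap. That certificate is checked after solving the problem. We determine in advance exactly when it is guaranteed, and show that beyond this point no first-order method succeeds on all losses. Our iteration is a generalized conditional gradient method [10] for this relaxation, and is related to dual iterative hard thresholding [11]. We do not claim the relaxation or this algorithmic template as new.

Our lower bound uses an indistinguishability argument in the tradition of [14]. Our hardness proof passes through quartic maximization on a sphere [15, 17]. Hardness at rank one was known for weighted low-rank approximation [18].

## 2 Methods

### 2.1 Sketch of key idea

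Suppose $g$ is $\mu$-strongly convex and $L$-smooth, and put $K=L/\mu$. Rescaling a block of columns preserves rank, so we use the variables
$$Z=[\theta,\sqrt\mu\,\gamma],\qquad \theta=[\sqrt\mu\,A,\ \sqrt{2\xi}\,B],\qquad f(Z):=F(A,B,\gamma).$$
Let $\mathcal M=\{Z:\operatorname{rank}\theta\le r\}$. The function
$$G(Z):=f(Z)-\tfrac12\|Z\|^2$$
is convex and $(K-1)$-smooth, and it is affine in the $B$-block. If $(A^*,\gamma^*)$ minimizes $g$, then $f$ has unconstrained minimizer $Z^*=[\theta^*,\sqrt\mu\gamma^*]$, where
$$\theta^*=[\sqrt\mu\,A^*,\ \sqrt{2\xi}\,X].$$

Any $\hat Z$ with $\hat Z\in\Pi_r(-\nabla G(\hat Z))$ minimizes $f$ over $\mathcal M$. Since $-\nabla G(Z^*)=Z^*$, cocoercivity of $\nabla G$ confines the matrix part of $-\nabla G(\hat Z)$ to a compact set $\mathcal Y_K$ that depends only on $\theta^*$ and $K$. The same holds at a solution of the convex relaxation.

If every matrix in $\mathcal Y_K$ has a gap, then the relaxation is exact and has quadratic growth. Otherwise some $Y\in\mathcal Y_K$ has a whole circle of best rank-$r$ approximations. For any larger $K$, we then build a loss that is flat along an arc of this circle and hide the minimizer on the arc.

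### 2.2 Algorithm

We take a long gradient step, truncate, and average:
$$Z_t\in\Pi_r\big(\bar Z_t-\nabla f(\bar Z_t)\big),\qquad \bar Z_{t+1}=(1-\eta)\bar Z_t+\eta Z_t.\tag{3}$$
Every $Z_t$ is feasible. The $B$-block of $\bar Z_t$ has no effect on $Z_t$ and need not be stored.

> **Algorithm 1** (iteration (3) in the original variables)
>
> **Input:** $X$, $g$, $\mu$, $\xi$, $r$, a weight $\eta\in(0,1]$, and arbitrary $(\bar A_0,\bar\gamma_0)$.
>
> **For** $t=0,1,\dots$:
> 1. $(A',\gamma_t)\leftarrow(\bar A_t,\bar\gamma_t)-\mu^{-1}\nabla g(\bar A_t,\bar\gamma_t)$.
> 2. $U\leftarrow$ top $r$ left singular vectors of $[\sqrt\mu A',\sqrt{2\xi}X]$.
> 3. $A_t\leftarrow UU^TA'$ and $B_t\leftarrow UU^TX$.
> 4. $(\bar A_{t+1},\bar\gamma_{t+1})\leftarrow(1-\eta)(\bar A_t,\bar\gamma_t)+\eta(A_t,\gamma_t)$.
>
> **Output:** $\beta=U^TA_t$ and $\gamma_t$, with $(W,H)=(U,U^TX)$ for SMF-W or $(W,H)=(X^TU,U^T)$ for SMF-H.

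There is also an accelerated variant. Let $h(Z)=\frac12\|Z\|^2$ on $\mathcal M$ and $h=+\infty$ elsewhere, and let $h^{**}$ be its closed convex envelope. In $\theta$, the envelope is half the squared spectral $r$-support norm, whose proximal map is computed from one full SVD [13]. The variant runs FISTA [12] on $G+h^{**}$ with stepsize $1/K$ and periodic restarts. From the last point $\bar Z$ it outputs any $Z\in\Pi_r(\bar Z-\nabla f(\bar Z))$.

LPGD itself would not suffice. Take $r=1$, $g(A)=\frac12\|A-e_1\|^2$ on $\mathbb R^2$, $X=0.6e_2$, and $\xi=4/3$. Then $F$ has condition number $8/3<3$. For every stepsize in $(1/2,9/16)$, the range allowed in [1], the point $[0,X]$ is a fixed point of LPGD with value $0.5$. The optimum $[e_1,0]$ has value $0.48$, and Algorithm 1 finds it in one step.

## 3 Global convergence guarantee

**Assumption 3.1.** The function $g$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $K=L/\mu$.

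The multinomial logistic loss satisfies $0\preceq\nabla_a^2\ell\preceq\frac12I$. So for $\lambda>0$, the function (2) satisfies Assumption 3.1 with
$$\mu=2\lambda,\qquad L=2\lambda+\begin{cases}\frac12\big\|[X_{\rm data}^T,X_{\rm aux}^T]\big\|_2^2&\text{for SMF-W},\\[2pt] \frac12\big(1+\|X_{\rm aux}\|_2^2\big)&\text{for SMF-H}.\end{cases}\tag{4}$$
No bound on the activations is needed, and $K$ does not involve $\xi$. For $\kappa=1$, one may instead use bounds on $\ell''$ over a bounded range of activations, as in [1], by continuing $\ell$ quadratically outside that range.

**Definition 3.2** (Critical condition number). For $K\ge1$, let $\mathcal Y_K$ be the set of matrices $Y=\theta^*+D$ such that $D$ vanishes on the $B$-block and
$$\|D\|^2\le(K-1)\langle D,\theta^*-\theta\rangle\quad\text{for some }\theta\in\Pi_r(Y).\tag{5}$$
Define
$$\delta_K:=\min_{Y\in\mathcal Y_K}\delta(Y),\qquad K^*:=\inf\{K\ge1:\delta_K=0\},\qquad\inf\emptyset:=\infty.$$

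The sets $\mathcal Y_K$ increase with $K$, and the minimum is attained (Lemma A.2). In the correctly specified case, $\delta_K=1$ for all $K$ and $K^*=\infty$.

**Theorem 3.3** (Exponential convergence below the threshold). *Suppose Assumption 3.1 holds with $K<K^*$, and fix $0<\delta\le\delta_K$. Then $f$ has a unique global minimizer $\hat Z$ over $\mathcal M$, and the following hold for every initialization $\bar Z_0$.*

**(i)** *If $0<\eta\le\delta/(K-1+\delta)$, the iterates of Algorithm 1 satisfy, for all $t\ge0$,*
$$\|Z_t-\hat Z\|\le\frac{2K}{\delta}(1-\eta)^{t/2}\|\bar Z_0-\hat Z\|,\qquad f(Z_t)-f(\hat Z)\le\frac{2K^3}{\delta^2}(1-\eta)^t\|\bar Z_0-\hat Z\|^2.$$

**(ii)** *After $j$ rounds of $\lceil4\sqrt{K/\delta}\,\rceil$ iterations each, the accelerated variant outputs $Z\in\mathcal M$ with $\|Z-\hat Z\|\le\frac{2K}{\delta}2^{-j}\|\bar Z_0-\hat Z\|$.*

Let $\mathcal G_K$ be the class of all $\mu$-strongly convex, $K\mu$-smooth functions with minimizer $(A^*,\gamma^*)$. The rates above hold uniformly over $\mathcal G_K$. The next theorem shows that the range $K<K^*$ cannot be enlarged, except possibly by its endpoint. In it, an algorithm may be randomized, knows $X,\xi,\mu,K,A^*,\gamma^*$, and may query $(g,\nabla g)$ at arbitrary points.

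**Theorem 3.4** (No exponential convergence above the threshold). *Suppose that $s_r>s_{r+1}$, that the nonzero singular values of $X$ are distinct (a vacuous condition if $m=0$), and that $K>K^*$. Then for some $g\in\mathcal G_K$, problem (1) has a continuum of global minimizers.*

*Moreover, there is $c>0$ with the following property. For every $T\ge1$ and every algorithm that makes at most $T$ queries and outputs $Z\in\mathcal M$, there is $g\in\mathcal G_K$ such that, with probability at least $1/2$,*
$$f(Z)-\min_{\mathcal M}f\ge cT^{-4}\qquad\text{and}\qquad\operatorname{dist}\big(Z,\operatorname*{argmin}_{\mathcal M}f\big)\ge c.$$

We now make the threshold explicit. Fix $\theta^\circ\in\Pi_r(\theta^*)$, and let $R$ be $\theta^*-\theta^\circ$ with its $B$-block set to zero. Thus $R$ is the part of the rescaled unconstrained classifier that lies outside the leading $r$-dimensional subspace of $\theta^*$. Define
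$$\Delta_K:=s_r-s_{r+1}-\begin{cases}(K-1)\|R\|&\text{if }\kappa=1,\\[3pt] \dfrac{K-1}{2}\Big(\|R\|_2+\sqrt{1+1/K}\,\|R\|\Big)&\text{if }\kappa\ge2.\end{cases}\tag{6}$$

**Theorem 3.5** (Explicit threshold). *Suppose $s_r>s_{r+1}$. If $\Delta_K>0$, then $K<K^*$ and $\delta_K\ge\Delta_K/s_r$.*

*If also $s_{r+1}>0$, then $K^*$ equals the unique root of $\Delta_K=0$ in each of the following cases.*

**(a)** *$m=0$, with $\theta^*$ arbitrary.*

**(b)** *$X^TA^*=0$, and both $s_r$ and $s_{r+1}$ are singular values of $\sqrt\mu A^*$.*

**(c)** *$\kappa=1$, $X^TA^*=0$, and $\sqrt\mu\|A^*\|=s_{r+1}$. In this case $K^*=s_r/s_{r+1}$.*

Case (a) is the formula displayed in the introduction. In general $\|R\|_2\le s_{r+1}$ and $\|R\|\le\sqrt\kappa\,s_{r+1}$, so a ratio $s_r/s_{r+1}$ of order $K\sqrt\kappa$ always suffices, regardless of $p$ and $n$. For binary classification, we obtain exponential convergence whenever
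$$K\,s_{r+1}<s_r,\qquad\text{with }\ \delta_K\ge1-Ks_{r+1}/s_r.$$
By comparison, [1, Thm. 3.5] requires $s_{r+1}=0$ and a condition number below 3.

Theorem 3.4 concerns a class of losses. Our last theorem shows that some condition on the data is necessary for the logistic loss itself.

**Theorem 3.6** (Hardness of well-conditioned logistic SMF). *Fix $\varepsilon_0>0$ and either model, SMF-W or SMF-H. Consider rational instances of (1)–(2) with logistic loss, $r=\kappa=1$, and $q=0$, for which $X_{\rm data}$ has full row rank and $2\lambda I\preceq\nabla^2F\preceq2\lambda(1+\varepsilon_0)I$ everywhere. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds a feasible point with value within $\varepsilon$ of the optimum in time polynomial in the input length and $1/\varepsilon$.*

Theorems 3.3–3.6 are proved in Appendices A–D, respectively.

## 4 Statistical estimation guarantee

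In the generative model of [1, Sec. 4], $X_{\rm data}=B^\natural+\sigma E$, where $\operatorname{rank}B^\natural\le r$ and $E$ has independent standard Gaussian entries. The penalized maximum likelihood estimator is the global minimizer of (1) with $\xi=1/(2\sigma^2)$. If $r<\min(p,n)$, correct specification fails almost surely. Our results still compute this estimator to any accuracy.

**Corollary 4.1.** *Take the multinomial logistic loss, $\lambda>0$, $\xi=1/(2\sigma^2)$, and $\mu,L$ as in (4). With probability at least $1-e^{-(p+n)/2}$, the following holds for all labels. If*
$$\sigma_r(B^\natural)/\sigma\ \ge\ 6(\sqrt p+\sqrt n)+3K\sqrt{n\log(\kappa+1)},$$
*then the estimator $\hat Z$ is unique, and Algorithm 1 with $\eta=1/(2K)$ satisfies*
$$\|Z_t-\hat Z\|\le4K\Big(1-\frac1{2K}\Big)^{t/2}\|\bar Z_0-\hat Z\|.$$

*Proof.* Put $e_0=2(\sqrt p+\sqrt n)$ and $c_0=\sqrt{n\log(\kappa+1)}$. The bound $\mathbb P(\|E\|_2>\sqrt p+\sqrt n+t)\le e^{-t^2/2}$ from [20] gives $\|E\|_2\le e_0$ with the stated probability. Strong convexity and $\ell\ge0$ give
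$$c_0^2=g(0,0)\ge g(A^*,\gamma^*)+\lambda\|A^*\|^2\ge\mu\|A^*\|^2.$$
Hence $\|R\|\le c_0$, $s_{r+1}\le e_0+c_0$, and $s_r\ge\sigma_r(B^\natural)/\sigma-e_0\ge2e_0+3Kc_0$. By (6),
$$s_r-\Delta_K\le e_0+\tfrac32Kc_0\le s_r/2.$$
Now apply Theorems 3.5 and 3.3 with $\delta=1/2$. ∎

For SMF-H without auxiliary features, $K=1+1/(4\lambda)$. For fixed $\lambda$ and $\kappa$, the signal then only needs to exceed the operator norm of the noise by a constant factor.

## 5 Conclusion and Limitations

For generic data, one number $K^*(\theta^*)$ separates the condition numbers at which exponential convergence to the exact optimum can be guaranteed from those at which it cannot.

Several cases are not covered.

- We do not treat the endpoint $K=K^*$, or objectives with only restricted curvature.
- The additional convex constraint set allowed in [1] is covered only when it contains $\hat Z$.
- Outside the cases of Theorem 3.5, formula (6) gives only a lower bound on $K^*$.
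- The threshold is sharp over the class $\mathcal G_K$. A particular loss may remain tractable beyond it, and Theorem 3.6 does not locate that boundary for the logistic loss.

We report no numerical experiments.

## Appendix A. Proof of Theorem 3.3

**Lemma A.1.** *Let $V=[Y,\gamma']$, $\hat Z\in\Pi_r(V)$, and $\delta\le\delta(Y)$. Then for all $Z\in\mathcal M$,*
$$\tfrac12\|Z\|^2\ge\tfrac12\|\hat Z\|^2+\langle V,Z-\hat Z\rangle+\tfrac\delta2\|Z-\hat Z\|^2.\tag{7}$$

Inequalities of this kind are standard; compare [5, Lemma 3].

*Proof.* Let $\theta$ and $\hat\theta$ be the matrix parts of $Z$ and $\hat Z$. Inequality (7) is equivalent to
$$2\langle Y-\hat\theta,\theta-\hat\theta\rangle\le(1-\delta)\|Z-\hat Z\|^2.$$
This is clear if $\operatorname{rank}Y\le r$. Otherwise put $Y'=\hat\theta+(Y-\hat\theta)/(1-\delta(Y))$. The second summand has operator norm $\sigma_r(Y)$, so $\hat\theta\in\Pi_r(Y')$. Expanding $\|\theta-Y'\|^2\ge\|\hat\theta-Y'\|^2$ gives the claim. ∎

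**Lemma A.2.** *Let $Y=\theta^*+D$ with $D$ vanishing on the $B$-block, let $\theta\in\Pi_r(Y)$, and put $c_K=(K-1)/2$. The inequality in (5) is equivalent to*
$$\|D-c_KR\|^2+(K-1)\langle D,\theta-\theta^\circ\rangle\le c_K^2\|R\|^2.\tag{8}$$
*Moreover,*
$$\langle D,\theta-\theta^\circ\rangle\ge\sum_{i\le r}(\sigma_i(Y)-s_i)^2.\tag{9}$$
*Consequently $\|D\|\le(K-1)\|R\|$ on $\mathcal Y_K$, and the minimum defining $\delta_K$ is attained.*

*Proof.* Since $D$ vanishes on the $B$-block, $\langle D,\theta^*-\theta^\circ\rangle=\langle D,R\rangle$. Completing the square in (5) gives (8). Next,
$$\langle Y-\theta^*,\theta-\theta^\circ\rangle=\sum_{i\le r}\sigma_i(Y)^2+\sum_{i\le r}s_i^2-\langle Y,\theta^\circ\rangle-\langle\theta^*,\theta\rangle.$$
By von Neumann's trace inequality, each of the last two inner products is at most $\sum_{i\le r}\sigma_i(Y)s_i$. This proves (9), and with (8) it gives the bound on $\|D\|$.

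The set $\mathcal Y_K$ contains $\theta^*$. It is closed because $\Pi_r$ is locally bounded with closed graph, so it is compact. If $\operatorname{rank}\theta^*\le r$, then $R=0$ and $\mathcal Y_K=\{\theta^*\}$. Otherwise every $Y\in\mathcal Y_K$ has rank greater than $r$, because $\theta=Y$ in (5) forces $D=0$. The function $\delta(\cdot)$ is continuous on such matrices. ∎

**Lemma A.3.** *If $\delta_K>0$, there is $\hat Z\in\mathcal M$ such that $\hat V:=-\nabla G(\hat Z)$ has its matrix part in $\mathcal Y_K$ and $\Pi_r(\hat V)=\{\hat Z\}$.*

*Proof.* We have $\frac12\|\cdot\|^2\le h^{**}\le h$. So $G+h^{**}$ is proper, closed, convex, and bounded below by the coercive function $f$. Let $\hat Z$ be a minimizer. Then $\hat V\in\partial h^{**}(\hat Z)$, or equivalently $\hat Z\in\partial h^*(\hat V)$.

The maximum in $h^*(V)=\max_{Z\in\mathcal M}\{\langle V,Z\rangle-\frac12\|Z\|^2\}$ is attained exactly on $\Pi_r(V)$. Danskin's theorem therefore gives $\hat Z\in\operatorname{conv}\Pi_r(\hat V)$, as in [8, Thm. 2].

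Since $-\nabla G(Z^*)=Z^*$, cocoercivity gives
$$\|\hat V-Z^*\|^2\le(K-1)\langle\hat V-Z^*,Z^*-\hat Z\rangle.$$
The auxiliary components of $\hat V$ and $\hat Z$ agree. They contribute a nonnegative term on the left and a nonpositive term on the right, so we may drop them.

Let $\hat Y$ and $\hat\theta$ be the matrix parts, and put $D=\hat Y-\theta^*$. Then $\|D\|^2\le(K-1)\langle D,\theta^*-\hat\theta\rangle$. Also, $D$ vanishes on the $B$-block, because that block of $\nabla G$ is constant. The right side is affine in $\hat\theta\in\operatorname{conv}\Pi_r(\hat Y)$, so the inequality also holds for some element of $\Pi_r(\hat Y)$.

Thus $\hat Y\in\mathcal Y_K$ and $\delta(\hat Y)>0$. Hence $\Pi_r(\hat V)$ is a singleton, which must be $\{\hat Z\}$. ∎

**Proof of Theorem 3.3.** Take $\hat Z$ and $\hat V$ from Lemma A.3, and set
$$\mathcal D(Z):=G(Z)-G(\hat Z)+\langle\hat V,Z-\hat Z\rangle.$$
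This function is convex and $(K-1)$-smooth, with minimum value $0$ at $\hat Z$. Hence $\mathcal D(Z)\le\frac{K-1}2\|Z-\hat Z\|^2$ and $\|\nabla\mathcal D\|^2\le2(K-1)\mathcal D$.

**Step 1: Optimality.** For $Z\in\mathcal M$, Lemma A.1 gives
$$f(Z)-f(\hat Z)=\mathcal D(Z)+\big[\tfrac12\|Z\|^2-\tfrac12\|\hat Z\|^2-\langle\hat V,Z-\hat Z\rangle\big]\ge\tfrac\delta2\|Z-\hat Z\|^2.\tag{10}$$
So $\hat Z$ is the unique global minimizer.

If $Z\in\Pi_r(V)$ for some $V$, then $\|Z-V\|\le\|\hat Z-V\|$. The bracket in (10) is then at most $\langle V-\hat V,Z-\hat Z\rangle$. Therefore
$$\tfrac\delta2\|Z-\hat Z\|^2\le\langle V-\hat V,Z-\hat Z\rangle,\tag{11}$$
and consequently
$$\|Z-\hat Z\|\le\frac2\delta\|V-\hat V\|,\qquad f(Z)-f(\hat Z)\le\frac{2K}{\delta^2}\|V-\hat V\|^2.\tag{12}$$

**Step 2: Contraction.** Let $V_t=-\nabla G(\bar Z_t)$, so that $Z_t\in\Pi_r(V_t)$ and $\nabla\mathcal D(\bar Z_t)=\hat V-V_t$. By smoothness, convexity, and (11),
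$$\begin{aligned}\mathcal D(\bar Z_{t+1})&\le\mathcal D(\bar Z_t)+\eta\langle\nabla\mathcal D(\bar Z_t),(\hat Z-\bar Z_t)+(Z_t-\hat Z)\rangle+\tfrac{(K-1)\eta^2}2\|Z_t-\bar Z_t\|^2\\&\le(1-\eta)\mathcal D(\bar Z_t)-\tfrac{\eta\delta}2\|Z_t-\hat Z\|^2+\tfrac{(K-1)\eta^2}2\|Z_t-\bar Z_t\|^2.\end{aligned}$$
We also have the identity
$$\|\bar Z_{t+1}-\hat Z\|^2=(1-\eta)\|\bar Z_t-\hat Z\|^2+\eta\|Z_t-\hat Z\|^2-\eta(1-\eta)\|Z_t-\bar Z_t\|^2.$$
Put $\mathcal E_t=\mathcal D(\bar Z_t)+\frac\delta2\|\bar Z_t-\hat Z\|^2$. Since $(K-1)\eta\le\delta(1-\eta)$, the last two displays give $\mathcal E_{t+1}\le(1-\eta)\mathcal E_t$. As $\mathcal E_0\le\frac K2\|\bar Z_0-\hat Z\|^2$, we obtain
$$\|V_t-\hat V\|^2\le2(K-1)\mathcal E_t\le K^2(1-\eta)^t\|\bar Z_0-\hat Z\|^2.$$
Together with (12), this proves (i).

**Step 3: Acceleration.** With $V=\hat V$, the right side of (7) is a convex minorant of $h$ that equals $h$ at $\hat Z$. It is therefore also a minorant of $h^{**}$, with equality at $\hat Z$. So $\tilde f:=G+h^{**}$ satisfies
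$$\tilde f(Z)-\tilde f(\hat Z)\ge\tfrac\delta2\|Z-\hat Z\|^2\quad\text{for all }Z.$$
After $k$ steps from $\bar Z$, FISTA has objective error at most $2K\|\bar Z-\hat Z\|^2/(k+1)^2$ [12, Thm. 4.4]. Each round with $k\ge4\sqrt{K/\delta}$ thus halves the distance to $\hat Z$. Now (ii) follows from (12) and the smoothness of $G$. ∎

## Appendix B. Proof of Theorem 3.4

We work in the rescaled variables and write $a$ for the $A$-block of $Z$.

**Step 1: An arc of best approximations.** Since $K>K^*$, there are $K'<K$ and $Y=\theta^*+D\in\mathcal Y_{K'}$ with $\sigma_r(Y)=\sigma_{r+1}(Y)>0$. Let $\theta$ be the approximation appearing in (5). Since $s_r>s_{r+1}$, we have $D\ne0$, and so
$$0<\|D\|^2<(K-1)\langle D,\theta^*-\theta\rangle.\tag{13}$$
Let $a^*$ and $y$ be the $A$-blocks of $\theta^*$ and $Y$, and identify $D$ with $y-a^*$.

Choose left singular vectors $u_i$ of $Y$ such that $\theta=\sum_{i\le r}u_iu_i^TY$. Define
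$$u(\phi)=u_r\cos\phi+u_{r+1}\sin\phi,\qquad P(\phi)=\sum_{i<r}u_iu_i^T+u(\phi)u(\phi)^T,\qquad a(\phi)=P(\phi)y.$$
Then $P(\phi)Y\in\Pi_r(Y)$ for every $\phi$, and
$$\|a(\phi)-a(\phi')\|=\omega|\sin(\phi-\phi')|,\qquad\omega:=\|[u_r,u_{r+1}]^Ty\|.$$
Here $\omega>0$. Indeed, $YY^T=yy^T+2\xi XX^T$, so $\omega=0$ would make $\sigma_r(Y)^2$ a repeated nonzero eigenvalue of $2\xi XX^T$.

Let $\mathbb S$ be the sphere with center $o=y/2$ and radius $\varrho=\|y\|/2$. It contains $Py$ for every orthogonal projector $P$. Let $\theta'$ have rank at most $r$ and $A$-block $a$, and let $P$ project onto its column space. From $\|\theta'-Y\|^2=\|\theta'-PY\|^2+\|Y-PY\|^2$ we get
$$\|\theta'-Y\|^2-\|\theta-Y\|^2\ge\operatorname{dist}^2(a,\mathbb S).\tag{14}$$

By (13) and continuity, we can fix $\zeta\in(0,\min(1,K-1))$ and $\phi_0\in(0,\pi/2)$ such that, with $L_0:=K-1-\zeta$,
$$0<\|D-\zeta w\|^2<L_0\langle D-\zeta w,\,a^*-a(\phi)\rangle\quad\text{for all }\|w\|\le\|a^*-o\|\text{ and }\phi\in[0,\phi_0].\tag{15}$$
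None of these choices depends on $T$.

**Step 2: Losses that are flat along the arc.** For $\alpha\in[0,1]$, let $C_0$ be the closed ball with center $o$ and radius $\varrho\cos\alpha$. Let $w$ be $a^*$ minus its projection onto $C_0$, so that $\|w\|\le\|a^*-o\|$. Put $D'=D-\zeta w$ and
$$\mathcal H(a):=-\zeta\langle w,a-a^*\rangle+\max_{0\le s\le1}\Big\{s\langle D',a^*-a\rangle-\frac{s^2\|D'\|^2}{2L_0}\Big\}.$$
The maximizing $s$ is $L_0\langle D',a^*-a\rangle/\|D'\|^2$, clipped to $[0,1]$. Hence $\mathcal H$ is convex and $L_0$-smooth, and $\nabla\mathcal H(a^*)=-\zeta w$. Taking $s=1$ gives
$$\mathcal H(a)\ge\langle D,a^*-a\rangle-\|D'\|^2/(2L_0).\tag{16}$$
By (15), equality holds at $a(\phi)$ for every $\phi\in[0,\phi_0]$.

For a closed convex set $C$, define
$$f_C(Z):=\tfrac12\|Z-Z^*\|^2+\mathcal H(a)+\tfrac\zeta2\operatorname{dist}^2(a,C).$$
This is the rescaled form of an objective (1) whose loss $g$ is $\mu$-strongly convex and $K\mu$-smooth. If $a^*$ has the same projection onto $C$ as onto $C_0$, then $\nabla f_C(Z^*)=0$, so $g\in\mathcal G_K$.

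For $Z\in\mathcal M$ with matrix part $\theta'$, we have
$$\tfrac12\|\theta'-\theta^*\|^2+\langle D,a^*-a\rangle=\tfrac12\|\theta'-Y\|^2-\tfrac12\|D\|^2.$$
So (14) and (16) give
$$f_C(Z)\ge f_{\rm low}+\tfrac12\operatorname{dist}^2(a,\mathbb S)+\tfrac\zeta2\operatorname{dist}^2(a,C),\tag{17}$$
where $f_{\rm low}=\frac12\|\theta-Y\|^2-\frac12\|D\|^2-\|D'\|^2/(2L_0)$. The value $f_{\rm low}$ is attained at $[P(\phi)Y,\sqrt\mu\gamma^*]$ whenever $\phi\in[0,\phi_0]$ and $a(\phi)\in C$. Taking $\alpha=0$ and $C=C_0$ gives a continuum of global minimizers.

**Step 3: Hiding the minimizer.** Let $J=4(T+2)$, and put $a_j=a(j\phi_0/J)$ for $1\le j\le J$. With $c_1=2\omega\phi_0/\pi\le2\varrho$, we have
$$\|a_i-a_j\|\ge c_1|i-j|/J.\tag{18}$$
Take $\alpha=c_1/(2\varrho J)$, and define
$$C_j=\operatorname{conv}(C_0\cup\{a_j\}),\qquad U_j=\{a:\langle a-o,a_j-o\rangle>\varrho\|a-o\|\cos\alpha\}.$$
The sets $U_j$ are open cones of half-angle $\alpha$. By (18), the angles between their axes are at least $2\alpha$, so they are disjoint.

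A point $a\notin U_j$ has the same projection onto $C_j$ as onto $C_0$. This is clear if $a\in C_0$. Otherwise, let $v=(a-o)/\|a-o\|$. The projection onto $C_0$ is $a'=o+\varrho v\cos\alpha$, and $\langle v,a_j-a'\rangle\le0$. So $a'$ is also the projection onto $C_j$.

It follows that $f_j:=f_{C_j}$ and $f_0:=f_{C_0}$ have equal values and gradients wherever $a\notin U_j$. It also follows that $f_j$ comes from a loss in $\mathcal G_K$ whenever $a^*\notin U_j$. Call such $j$ *admissible*. At most one index is not admissible.

Since $C_j\cap\mathbb S=\{a_j\}$, inequality (17) shows that every minimizer of $f_j$ over $\mathcal M$ has $A$-block $a_j$. For $Z\in\mathcal M$ with $a\notin U_j$, we have $\operatorname{dist}(a,\mathbb S)+\operatorname{dist}(a,C_j)\ge\varrho(1-\cos\alpha)$. Hence
$$f_j(Z)-\min_{\mathcal M}f_j\ge\tfrac\zeta4\varrho^2(1-\cos\alpha)^2\ge c_2T^{-4},\tag{19}$$
where $c_2>0$ does not depend on $T$.

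**Step 4: Counting.** Fix the random seed and run the algorithm on $f_0$. Discard an index $j$ if $U_j$ contains $a^*$, the $A$-block of a query, or the $A$-block of the output. This removes at most $T+2=J/4$ indices. Also discard $j$ if $a_j$ is at distance less than $c_1/8$ from the $A$-block of the output. By (18), this removes at most $J/4$ more.

For each remaining $j$, the run on $f_j$ is identical to the run on $f_0$. Its output satisfies (19) and is at distance at least $c_1/8$ from every minimizer. At least half of the indices remain for every seed. By averaging, some admissible $j$ remains with probability at least $1/2$. Take $c=\min(c_2,c_1/8)$. ∎

## Appendix C. Proof of Theorem 3.5

**The lower bound on $\delta_K$.** Suppose $\Delta_K>0$. Let $Y=\theta^*+D\in\mathcal Y_K$ have singular values $\tau_i$, and put $x=(s_r-\tau_r)_+$. We claim that
$$\tau_{r+1}\le s_r-x-\Delta_K.\tag{20}$$
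We use Mirsky's inequality: in the Frobenius and nuclear norms, the distance between two matrices is at least the corresponding $\ell_2$ or $\ell_1$ distance between their singular value vectors.

If $\kappa=1$, then $D$ has rank at most one, so its nuclear norm is $\|D\|$. By Lemma A.2,
$$x+(\tau_{r+1}-s_{r+1})_+\le\|D\|\le(K-1)\|R\|,$$
which gives (20).

If $\kappa\ge2$, let $Y'=\theta^*+c_KR$. Projecting $Y'$ onto the column space of $\theta^\circ$ gives $\theta^\circ$, so $\sigma_r(Y')\ge s_r$. Weyl's inequality gives $\sigma_{r+1}(Y')\le b:=s_{r+1}+c_K\|R\|_2$. Put $z=(\tau_{r+1}-b)_+$. Then
$$\|D-c_KR\|^2=\|Y-Y'\|^2\ge x^2+z^2.$$
Combining this with (8) and (9) yields $Kx^2+z^2\le c_K^2\|R\|^2$. By Cauchy–Schwarz, $x+z\le c_K\sqrt{1+1/K}\,\|R\|$, which gives (20).

Since $\tau_r\ge s_r-x\ge\Delta_K>0$, inequality (20) implies
$$\delta(Y)\ge\Delta_K/(s_r-x)\ge\Delta_K/s_r.$$
By continuity, $\Delta_{K'}>0$ for some $K'>K$. Hence $\delta_{K'}>0$ and $K<K^*$.

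**The equality cases.** In each case $R\ne0$, so $\Delta_K$ decreases strictly from $\Delta_1>0$ to $-\infty$. Let $K$ be its root. The first part gives $K^*\ge K$. It remains to find $Y\in\mathcal Y_K$ with $\delta(Y)=0$.

Case (a) is a special case of (b). In (b), the two blocks of $\theta^*$ have orthogonal column spaces. So there is an SVD $\theta^*=\sum_is_iu_iv_i^T$ in which each $v_i$ is supported on one block, with $v_r$ and $v_{r+1}$ on the $A$-block. Let $I$ be the set of $i>r$ with $v_i$ on the $A$-block. Then $R=\sum_{i\in I}s_iu_iv_i^T$, $b=(1+c_K)s_{r+1}$, and $s_r-b=c_K\sqrt{1+1/K}\,\|R\|$.

Define $Y=\sum_i\tau_iu_iv_i^T$ by
$$\tau_r=\tau_{r+1}=\tau:=\frac{Ks_r+b}{K+1},\qquad \tau_i=(1+c_K)s_i\ \text{ for }i\in I\setminus\{r+1\},\qquad\tau_i=s_i\ \text{ otherwise}.$$
Since $b\le\tau\le s_r$, we have $\delta(Y)=0$ and $\theta:=\sum_{i\le r}\tau_iu_iv_i^T\in\Pi_r(Y)$. The difference $Y-\theta^*$ vanishes on the $B$-block. The left side of (8) equals
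$$K(s_r-\tau)^2+(\tau-b)^2=\frac K{K+1}(s_r-b)^2=c_K^2\|R\|^2.$$
Hence $Y\in\mathcal Y_K$.

In (c), $R=[\sqrt\mu A^*,0]$ and $K=s_r/s_{r+1}$. Take $D=(K-1)R$ and $\theta=\theta^\circ$. Then $\delta(Y)=0$, $\theta\in\Pi_r(Y)$, and (5) holds with equality. ∎

## Appendix D. Proof of Theorem 3.6

We reduce from computing the clique number $\omega$ of a graph with $N\ge4$ vertices and edge set $E$. The data will make the quadratic part of the objective constant on a sphere of candidate solutions. The quartic term of the logistic loss then decides the optimum. All constants in $O(\cdot)$ are absolute.

**Step 1: A quartic problem.** By [16], one can construct in polynomial time a list of $S$ vectors in $\{\pm1\}^N$ whose coordinates are uniform and 4-wise independent. Form a matrix $M$ with the following rows:

- $N-1$ copies of each listed vector;
- $S$ copies of each of $e_i+e_j$ and $e_i-e_j$, for each edge $\{i,j\}$;
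- $2S$ copies of each of $e_i$ and $e_j$, for each non-edge $\{i,j\}$;
- the negatives of all the rows above.

Let $n$ be the number of rows, and put $\nu=6S(N-1)$. Over the listed vectors $v$, the average of $\langle v,z\rangle^2$ is $\|z\|^2$, and the average of $\langle v,z\rangle^4$ is $3\|z\|^4-2\sum_iz_i^4$. Summing over all rows gives
$$M^TM=\nu I,\qquad\|Mz\|_4^4=\nu\|z\|^4+24S\sum_{\{i,j\}\in E}z_i^2z_j^2.$$
In particular $N\le\nu\le n$. The Motzkin–Straus theorem [15] states that the maximum of $\sum_{\{i,j\}\in E}t_it_j$ over the probability simplex is $\frac12(1-1/\omega)$. Hence
$$\tau_\omega:=\max_{\|z\|=1}\frac{n\|Mz\|_4^4}{\nu^2}=\frac n{\nu^2}\big(\nu+12S(1-1/\omega)\big).$$
The values of $\tau_\omega$ for distinct $\omega\le N$ differ by at least $2/N^3$.

The matrix $Q=[M/\sqrt\nu,\ \mathbf 1/\sqrt n]$ has orthonormal columns. Let $\mathbf e$ be the last standard basis vector of $\mathbb R^{N+1}$, and define
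$$\mathcal T=\{Quu^T\mathbf e:\|u\|=1\},\qquad q_\omega=\max_{x\in\mathcal T}\|x\|_4^4.$$
The points of $\mathcal T$ are $s\mathbf 1/\sqrt n+\sqrt{s(1-s)}\,Mz/\sqrt\nu$, with $s\in[0,1]$ and $\|z\|=1$. The odd power sums of the entries of $Mz$ vanish. Therefore $q_\omega=\Psi(\tau_\omega)/n$, where
$$\Psi(\tau)=\max_{0\le s\le1}\big\{s^4+6s^3(1-s)+\tau s^2(1-s)^2\big\}.$$
The function $\Psi$ is convex. At $\tau=0$ the maximizer is $s=0.9$, so $\Psi$ has slope at least $0.0081$ on $[0,\infty)$. Consequently,
$$|q_\omega-q_{\omega'}|\ge\frac1{100n^4}\qquad\text{for distinct }\omega,\omega'\le N.\tag{21}$$

**Step 2: The instances.** Take all labels equal to 1. The loss is then
$$\ell(t)=\log(1+e^{-t})=\log2-\frac t2+\frac{t^2}8-\chi(t),\qquad\chi(t)=\frac{t^4}{192}+O(t^6)\ \text{ for }|t|\le1.$$
Let $k\ge n$ be an integer to be fixed later, and let $\lambda=k^7$. Define the remaining quantities by the following table.

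| | SMF-H | SMF-W |
|---|---|---|
| $X_{\rm data}$ | $[M,\rho\mathbf 1]^T$ | $k[M,\rho\mathbf 1]^T$ |
| $\Lambda$ | $\lambda+1/8$ | $\lambda+k^2\nu/8$ |
| $b$ | $\mathbf 1/(4\Lambda)$ | $k\rho n\,\mathbf e/(4\Lambda)$ |
| $\rho^2$ | $\nu/n-1/(16\Lambda\xi)$ | $\nu/(n+n^2/(16\Lambda\xi))$ |

As $\xi$ ranges over $[\lambda,\Lambda]$, the last row ranges over a subinterval of $[1/(2n),1]$ of length at least $1/\mathrm{poly}(k)$. So we can choose a rational $\rho>0$ of polynomial bit length whose square lies in this interval. The corresponding $\xi\in[\lambda,\Lambda]$ is rational.

The matrix $X_{\rm data}$ has full row rank. Since $0\le\ell''\le1/4$, we have $2\lambda I\preceq\nabla^2F\preceq2\Lambda I$, and $\Lambda/\lambda\le1+k^{-4}$.

With $X$ oriented as in (1), the last row of the table is equivalent to
$$\xi XX^T=\begin{cases}\xi\nu QQ^T-\Lambda bb^T&\text{for SMF-H},\\ \xi k^2\nu I-\Lambda bb^T&\text{for SMF-W}.\end{cases}\tag{22}$$
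The activation vector is $a=A$ for SMF-H and $a=X^TA$ for SMF-W. In both cases $\frac12\mathbf 1^Ta=2\Lambda\langle b,A\rangle$. Put $b_0=\|b\|$, so that $b_0\le k^{-5}$.

At a global minimizer, compare with the feasible point obtained by setting $A=0$. Since $\ell(t)\ge\log2-t/2$, this gives $\lambda\|A\|^2\le2\Lambda\langle b,A\rangle$. We may therefore restrict attention to $\|A\|\le3b_0$.

**Step 3: Expansion.** The columns of a feasible $[A,B]$ are multiples of a unit vector $v$. Given $v$, the best choice of $B$ is $vv^TX$, and then $\|X-B\|^2=\|X\|^2-v^TXX^Tv$. Since $A$ is parallel to $v$,
$$\|A\|^2-2\langle b,A\rangle+\langle b,v\rangle^2=\|A-vv^Tb\|^2.$$

*SMF-H.* Put $x=A/b_0$, $\epsilon=b_0^4/192$, and $F_0=n\log2+\xi\|X\|^2-\xi\nu$. By (22),
$$F=F_0+\mathcal P-\sum_i\chi(b_0x_i),\qquad\mathcal P:=\xi\nu\operatorname{dist}^2(v,\operatorname{col}Q)+\Lambda b_0^2\|x-vv^TQ\mathbf e\|^2.$$
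If $v'$ is a unit vector of $\operatorname{col}Q$ nearest to $v$, then $\|vv^T-v'v'^T\|_2=\operatorname{dist}(v,\operatorname{col}Q)$ and $v'v'^TQ\mathbf e\in\mathcal T$. Hence
$$\operatorname{dist}(x,\mathcal T)\le\|x-vv^TQ\mathbf e\|+\operatorname{dist}(v,\operatorname{col}Q).$$
Both weights in $\mathcal P$ are at least $k\epsilon$.

*SMF-W.* Put $x=QA/b_0$, $b_1=k\sqrt\nu\,b_0\le k^{-3}$, $\epsilon=b_1^4/192$, and $F_0=n\log2+\xi\|X\|^2-\xi k^2\nu$. Applying (22) to both the reconstruction term and $\|a\|^2$ gives
$$F=F_0+\mathcal P-\frac\Lambda{8\xi}\langle b,A\rangle^2-\sum_i\chi(a_i),\qquad\mathcal P:=\Lambda b_0^2\|x-Qvv^T\mathbf e\|^2.$$
The third term is $O(b_0^4)=O(\epsilon/k^4)$. Also, $X^T=k\sqrt\nu\,Q\operatorname{diag}(I,\rho\sqrt{n/\nu})$ and $0\le1-n\rho^2/\nu\le2b_0^2$. So $\|a/b_1-x\|=O(b_0^2)$. The weight in $\mathcal P$ satisfies $\Lambda b_0^2/\epsilon=192\Lambda/(k^4\nu^2b_0^2)\ge k$.

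In both models, for $\|x\|\le3$, we have shown that
$$\frac{F-F_0}\epsilon=\frac{\mathcal P}\epsilon-\|x\|_4^4+O(1/k),\qquad\frac{\mathcal P}\epsilon\ge\frac k2\operatorname{dist}^2(x,\mathcal T).$$
Moreover, every $x\in\mathcal T$ arises from a feasible point with $\mathcal P=0$.

**Step 4: Recovering the clique number.** On the ball $\|x\|\le3$, we have $\|x\|_4^4\le q_\omega+108\operatorname{dist}(x,\mathcal T)$. Also, $\frac k2t^2-108t\ge-108^2/(2k)$ for all $t$. So for an absolute constant $C$,
$$\big|\min F-(F_0-\epsilon q_\omega)\big|\le C\epsilon/k.$$
Choose $k$ polynomial in $n$, with $k\ge1000Cn^4$ and $k^{-4}\le\varepsilon_0$. The instance has polynomial size, and $1/\epsilon$ is polynomially bounded.

Suppose we are given a feasible point with value within $\epsilon/(1000n^4)$ of the optimum. Its value, and the $N$ candidate values $F_0-\epsilon q_1,\dots,F_0-\epsilon q_N$, can be computed to that accuracy in polynomial time. By (21), the nearest candidate identifies $\omega$. ∎
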